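# Lower bounds for solver-based algorithms for generalized semi-infinite programs with stable coupling equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zingler, Lipow and Mitsos extended adaptive discretization to coupling equations whose solution set is nonunique but Lipschitz lower semi-continuous. We ask whether any other use of a global solver does better under this assumption. We admit all algorithms that access the problem functions only through subproblems of bounded size, with arbitrary constraints, solved to a positive tolerance. The cost is the total number of copies of the upper-level variables, which for discretization methods is the number of subproblems. For $n$ upper-level variables in the unit ball, stability constant $L\ge1$ and small tolerance $\varepsilon$, every deterministic algorithm has worst-case cost at least $(L/(96\varepsilon))^n$. The algorithm of Zingler et al. has cost at most $2(9L/\varepsilon)^n+2$ for a 1-Lipschitz constraint, so its order is optimal.

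The lower bound holds for one polynomial equation in one unknown with at most three solutions; its degree depends on the subproblem size. Three is the threshold for polynomials: with at most two solutions, two subproblems with non-closed constraints suffice. For smooth equations, two solutions are already hard. Finally, if there are at most $d$ solutions, one problem with $d+1$ copies characterizes the best constant $L$ exactly. For smooth equations, an algorithm that is not given $L$ and uses only $N\le d-2$ copies per subproblem faces a lower bound larger by the factor $(d-N-1)^n$.

**Keywords** Generalized Semi-Infinite Programming · Equality Constraints · Adaptive Discretization · Oracle Complexity · Global Optimization

## 1 Introduction

The subject of this paper is the cost of solving the generalized semi-infinite program

$$
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in\mathcal S(x),\tag{GSIP}
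$$

whose index set is defined by coupling equality constraints,

$$
\mathcal S(x):=\{y\in\mathcal Y\mid h(x,y)=0\}.
$$

**Assumption 1** The set $\mathcal X$ is the closed unit ball of $\mathbb R^n$, and $\mathcal Y$ is a compact box. The functions $f,g,h$ are continuous, and bounds on $|f|$ and $|g|$ are known. Each $\mathcal S(x)$ is a nonempty subset of the interior of $\mathcal Y$.

Methods descending from Blankenship and Falk [2] reduce a semi-infinite program to a sequence of finite problems for a global solver. Djelassi et al. [3] and Stuber and Barton [4] handle coupling equations that determine the dependent variables uniquely. Zingler, Lipow and Mitsos [1] replace uniqueness by Lipschitz lower semi-continuity of $\mathcal S$. We use a uniform version of their condition. It implies [1, Assumption 3], so our lower bounds also hold under that assumption.

**Assumption 2** There is a constant $L$ with $\operatorname{dist}(y,\mathcal S(x'))\le L\|x-x'\|$ for all $x,x'\in\mathcal X$ and $y\in\mathcal S(x)$.

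One realization of the algorithm in [1] needs no rank condition, but it must be given $L$. The authors report limited scalability and propose studying the required number of discretization points, stronger existence theorems and better cuts. Two questions arise. Can such changes reduce the worst-case number of subproblems under stability alone? And must $L$ be supplied?

The closest complexity results that we know are upper bounds for standard semi-infinite programs. Packing arguments bound the iteration count with exponent $n$ [5, 6], or with the lower-level dimension as exponent [6]. Classical lower bounds in global optimization [7] count function evaluations. They do not apply here, because one solver call searches all of $\mathcal X$. Indeed, if every $\mathcal S(x)$ is a single point, one call solves (GSIP).

We answer both questions for algorithms that access $f,g,h$ only through subproblems of bounded size, as defined in Section 2. For known $L\ge1$, 1-Lipschitz $g$, fixed $n$ and small $\varepsilon$, the optimal worst-case cost of a deterministic algorithm is as follows.

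| Number of solutions | Polynomial $h$ of unrestricted degree | Smooth $h$ |
|---|---|---|
| one | $1$ | $1$ |
| at most two | at most $2$ | $\Theta((L/\varepsilon)^n)$ |
| at most $d$, where $d\ge3$ | $\Theta((L/\varepsilon)^n)$ | $\Theta((L/\varepsilon)^n)$ |

The algorithm of [1] attains the order $(L/\varepsilon)^n$, and the lower bounds need only one lower-level variable. As for the second question, if there are at most $d$ solutions, then $L$ can be computed using $d+1$ copies of the variables. For smooth $h$, substantially fewer copies do not suffice to keep the same cost.

Our proofs use a resisting oracle in the tradition of [7]. Hiding a witness from existential queries is an idea from relativized complexity theory [8, 9]. So is the use of a known number of solutions to replace a universal by an existential statement [10]. The work here lies in hiding solutions of a polynomial equation although Assumption 2 forbids them to appear suddenly.

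Section 2 defines the model and bounds the cost of the algorithm of [1]. Section 3 proves the lower bounds for known $L$. Section 4 treats two solutions and unknown $L$.

Norms on $x$ and $y$ are Euclidean, smooth means $C^\infty$, and $u_+:=\max\{u,0\}$. The $C^r$ norm is the largest supremum norm of a partial derivative of order at most $r$. A point $(x,y)$ lies *over* $\mathcal B\subseteq\mathcal X$ if $x\in\mathcal B$.

## 2 Solver-based algorithms for GSIP

### 2.1 Subproblems and their cost

Fix integers $N\ge1$ and $r\ge0$. For $z=(x,y)$, let $J(z)$ list the values of $f,g,h$ and of their partial derivatives of order at most $r$ at $z$. Our algorithms use $r=0$, and our hard instances are smooth. A *subproblem of size* $(N,r)$ is

$$
\min\ \Phi(\xi)\quad\text{s.t.}\quad \xi=\big(z^1,\dots,z^N,J(z^1),\dots,J(z^N),v\big)\in\Omega,\quad z^\nu\in\mathcal X\times\mathcal Y.\tag{SUB}
$$

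Here $v$ collects auxiliary variables, $\Omega$ is an arbitrary set, and $\Phi$ is any function bounded below on $\Omega$. Disjunctions, integer variables and strict inequalities are thus allowed. Given a positive tolerance, the solver either reports correctly that (SUB) is infeasible, or returns a feasible $\xi$ whose value is within the tolerance of the infimum.

The *cost* of (SUB) is the least $m\ge1$ such that, in each element of $\Omega$, the points $z^\nu$ have at most $m$ different $x$-components. Copies of $y$ are free. The lower-level and lower-bounding problems in [1] have cost one, as do its problems for the constants $K$ and $\mu_0$.

An *algorithm of size* $(N,r)$ chooses each $\Omega$, $\Phi$ and tolerance from the preceding answers, with unlimited computation. The size may depend arbitrarily on $n$, $\varepsilon$ and any constants supplied to the algorithm. The cost of a run is the sum of the costs of its subproblems.

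The algorithm *solves* an instance if, for all valid solver answers, it ends by correctly reporting infeasibility or by returning $\hat x\in\mathcal X$ with

$$
\max_{y\in\mathcal S(\hat x)}g(\hat x,y)\le\varepsilon,\qquad f(\hat x)\le f^*+\varepsilon .
$$

Here $f^*$ is the optimal value, with $f^*=\infty$ for infeasible instances.

### 2.2 Discretization with a known Lipschitz constant

Given earlier iterates $x^k$ and lower-level solutions $y^k$, the Lipschitz-based algorithm of [1] solves

$$
\min_{x,(w^k)} f(x)\quad\text{s.t.}\quad w^k\in\mathcal S(x),\quad\|w^k-y^k\|\le L\|x-x^k\|,\quad g(x,w^k)\le0\quad\forall k.\tag{LBP}
$$

It then maximizes $g$ over the solution set at the new iterate. The packing argument of [5, 6] carries over.

**Proposition 1** *Let Assumptions 1 and 2 hold with $L\ge1$, let $g$ be 1-Lipschitz, and let $0<\varepsilon\le1$. With suitable tolerances, this algorithm solves (GSIP) at cost at most $2(9L/\varepsilon)^n+2$.*

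*Proof* Solve (LBP) to tolerance $\varepsilon$ and the lower-level problem to tolerance $\varepsilon/2$. Stop if (LBP) is infeasible or $g(x^k,y^k)\le\varepsilon/2$. By Assumption 2, (LBP) is a relaxation, so the output is correct.

If the algorithm does not stop at $x^k$, each $x$ satisfying the new cut obeys

$$
\varepsilon/2<g(x^k,y^k)-g(x,w^k)\le(1+L)\|x-x^k\|.\tag{1}
$$

A volume comparison bounds the number of such iterates by $(1+4(1+L)/\varepsilon)^n\le(9L/\varepsilon)^n$. Each iteration costs at most two. □

## 3 Lower bounds for Lipschitz lower semi-continuous solution sets

All lower bounds use the feasibility problem with

$$
\mathcal Y=[-1,1],\qquad f=0,\qquad g(x,y)=y,\qquad h\text{ scalar}.\tag{TEST}
$$

We identify an instance with its function $h$. Two functions *agree on* a set if their derivatives of order at most $r$, including their values, coincide at each of its points.

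### 3.1 A resisting solver

**Lemma 1** *Let $\mathcal C$ and $\mathcal H\ne\emptyset$ be families of smooth instances of (TEST). Let $\mathcal B_1,\dots,\mathcal B_Q$ be disjoint subsets of $\mathcal X$. Suppose that the following hold for every $h\in\mathcal H$ and every finite $E\subset\mathcal X\times\mathcal Y$.*

- **H.1** *$\max\mathcal S(x)>\varepsilon$ for all $x\in\mathcal X$.*
- **H.2** *Some member of $\mathcal H\cap\mathcal C$ agrees with $h$ on $E$.*
- **H.3** *If no point of $E$ lies over $\mathcal B_i$, there is a feasible instance $h^*\in\mathcal C$ that agrees with $h$ on $E$ and has this property: for every set $E'$ of at most $N$ points, some member of $\mathcal H$ agrees with $h^*$ on $E\cup E'$.*

*Then every deterministic algorithm of size $(N,r)$ that solves all instances in $\mathcal C$ has a run of cost at least $Q$ on an instance in $\mathcal H\cap\mathcal C$.*

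*Proof* Put $\mathcal H_0:=\mathcal H$ and answer subproblem $t$ as follows. If it is infeasible for all members of $\mathcal H_{t-1}$, report this and put $\mathcal H_t:=\mathcal H_{t-1}$.

Otherwise, let $v_t>-\infty$ be the infimum of its objective over all members of $\mathcal H_{t-1}$ and all their feasible tuples. Choose a member and a feasible tuple whose value is within the tolerance of $v_t$, and return that tuple. Let $\mathcal H_t$ consist of the members of $\mathcal H_{t-1}$ that agree with the chosen one at the $N$ returned points.

Each $\mathcal H_t$ is nonempty, and the first $t$ answers are valid for all its members. By H.2 it contains a member of $\mathcal C$. Hence we are done if the cost reaches $Q$.

Suppose instead that the algorithm stops after $T$ subproblems of total cost below $Q$. By H.1 it reports infeasibility. Let $E$ be the set of all returned points. They have fewer than $Q$ different $x$-components, so none lies over some $\mathcal B_i$. Apply H.3 to a member of $\mathcal H_T$ to obtain $h^*$.

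Every returned tuple is feasible for $h^*$ and has the same value. Now take any tuple that is feasible for $h^*$ in subproblem $t$, and let $E'$ be its set of evaluation points. By H.3 it is also feasible for a member of $\mathcal H_T\subseteq\mathcal H_{t-1}$. Therefore subproblem $t$ was not declared infeasible, and the tuple has value at least $v_t$.

All answers are thus valid for $h^*$. The algorithm declares a feasible instance infeasible, a contradiction. □

### 3.2 Hiding a pair of solutions

The basic mechanism is the following.

**Example 1** The equation $y(y^2-x^3)=0$ has the single solution $0$ for $x\le0$, and the solutions $0,\pm x^{3/2}$ for $x>0$. Assumption 2 holds on $[-1,1]$, because the new pair emerges from an existing solution.

We shift such a pair away from the first solution while keeping its two members close together. Consider

$$
h=q\cdot(y-a)\cdot\ell,\qquad \ell:=(y-a-cu)^2-u^3,\tag{2}
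$$

where $a,u,c$ are functions of $x$ and $q(x,y)>0$. The solutions are

$$
a,\qquad a+cu_+\pm u_+^{3/2}.\tag{3}
$$

**Cells.** Let $0<\varepsilon\le\min\{1/4,L/96\}$ and $\rho:=12\varepsilon/L\le1/8$. In the ball of radius $1/2$ about the origin, choose a maximal set $x_1,\dots,x_Q$ with mutual distances greater than $4\rho$. The closed balls of radius $4\rho$ about these points cover that ball, so

$$
Q\ge(8\rho)^{-n}=\Big(\frac{L}{96\varepsilon}\Big)^n.\tag{4}
$$

The *cells* $\mathcal B_i$ are the closed balls of radius $2\rho$ about the $x_i$. They are disjoint and lie in the interior of $\mathcal X$.

Fix a smooth $\beta:\mathbb R^n\to[0,1]$ supported in the open unit ball, with $\beta(0)=1$ and $\|\nabla\beta\|\le2$. Put

$$
a^\circ(x):=2\varepsilon-3\varepsilon\sum_{i=1}^Q\beta\big((x-x_i)/\rho\big).
$$

Then $\|\nabla a^\circ\|\le L/2$ and $a^\circ(x_i)=-\varepsilon$. With $a=a^\circ$, a cell center is feasible unless an additional solution lies above zero.

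**States.** Choose radii $\rho<\rho_1<\dots<\rho_{12N}<2\rho$, and put $e_{ij}(x):=\rho_j^2-\|x-x_i\|^2$. Let $\chi_i:\mathcal X\to[0,1]$ be smooth, supported in the interior of $\mathcal B_i$, and equal to one for $\|x-x_i\|\le\rho_{12N}$.

A *state* is a vector $s\in\{0,1,\dots,12N\}^Q$. Cell $i$ is *uncovered* if $s_i=0$ and *covered* otherwise. On a cell with $s_i=j\ge1$, define

$$
u_s:=\chi_i\theta e_{ij}-(1-\chi_i),\qquad c_s:=\frac{\chi_i}{\theta}\Big(\varepsilon+\frac{2\varepsilon-a^\circ}{e_{ij}}\Big),
$$

where $\theta>0$ is chosen below. The last quotient is set to zero for $\|x-x_i\|\ge\rho$. It is smooth because its numerator is supported where $e_{ij}>0$. Outside the covered cells, put $u_s:=-1$ and $c_s:=0$.

On a covered cell, $u_s\ge0$ holds exactly where $e_{ij}\ge0$. There,

$$
u_s=\theta e_{ij},\qquad a^\circ+c_su_s=2\varepsilon+\varepsilon e_{ij}.\tag{5}
$$

Let $\ell_{ij}$ be the factor $\ell$ formed from $(a^\circ,u_s,c_s)$ on $\mathcal B_i\times\mathcal Y$ when $s_i=j$. The set $\{\ell_{ij}\le0\}$ lies within vertical distance $\theta^{3/2}$ of the cap

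$$
\mathcal W_{ij}:=\{(x,\,2\varepsilon+\varepsilon e_{ij}(x))\mid e_{ij}(x)\ge0\}.
$$

For fixed $i$, these caps lie on distinct vertical translates of one paraboloid. Choose $\theta$ so small that the sets $\{\ell_{ij}\le0\}$, $j\ge1$, are disjoint and that each triple $(a,u,c)=(a^\circ,u_s,c_s)$ has the following properties. This is possible by (5).

- **M.1** $|a|<1$ and $\|\nabla a\|<L$ everywhere.
- **M.2** Wherever $u\ge0$, both $|a+cu|+u^{3/2}<1$ and $\|\nabla(a+cu)\|+\tfrac32u^{1/2}\|\nabla u\|<L$.
- **M.3** If all cells are covered, then at each $x$ either $a>\varepsilon$, or both $u>0$ and $a+cu>\varepsilon$.
- **M.4** If cell $i$ is uncovered, then $a(x_i)<0$ and $u(x_i)<0$.

By compactness there is $\tau\in(0,1/2)$ such that, for each $i$,

$$
\text{the sets }\{\ell_{ij}\le2\tau\},\quad j=1,\dots,12N,\quad\text{are pairwise disjoint.}\tag{6}
$$

**Admissible tuples.** Polynomials cannot be modified on a single cell, so we enlarge this finite family to one that tolerates polynomial approximation. Put $r':=\max\{r,1\}$ and $D:=2N(r+1)$.

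Properties M.1–M.4 persist under $C^1$-small perturbations, by compactness. Fix $\eta>0$ such that, for every state, perturbing the triple by less than $\eta$ in the $C^{r'}$ norm preserves them and changes $\ell$ by less than $\tau$.

Let $\mathcal P$ be the space of polynomials in $y$ of degree at most $D$ whose coefficients are smooth functions of $x$. Its norm is the largest $C^{r'}$ norm of a coefficient. For a constant $M\ge2$, call a smooth tuple $(a,u,c,q)$ *admissible for* $s$ if:

1. $(a,u,c)$ has $C^{r'}$ distance less than $\eta$ from $(a^\circ,u_s,c_s)$;
2. $q\in\mathcal P$, $\|q\|<M$, and $q>0$ on $\mathcal X\times\mathcal Y$;
3. outside the covered cells, $q$ equals some $q^\circ\in\mathcal P$ with $\|q^\circ-1\|<1/(2D+2)$.

The last bound gives $q^\circ\ge1/2$. The tuple $(a^\circ,u_s,c_s,1)$ is admissible for $s$.

**Lemma 2** *Let $h$ be given by (2) for a tuple admissible for $s$.*

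*(a) Assumptions 1 and 2 hold, and $|\mathcal S(x)|\le3$. If all cells are covered, then $\max\mathcal S(x)>\varepsilon$ everywhere. Otherwise the instance is feasible.*

*(b) For every finite $E$, some tuple of polynomials admissible for $s$ gives an instance that agrees with $h$ on $E$.*

*Proof* (a) By M.1 and M.2, the functions (3) take values in $(-1,1)$. Each is continuous, equals $a$ on $\{u\le0\}$, and has gradient norm below $L$ on $\{u>0\}$. To bound its increment along a segment, split the segment at its first and last points in $\{u\le0\}$, if there are any. Between these points use the Lipschitz bound for $a$, and on the rest use the gradient bound. Thus all three functions are $L$-Lipschitz, which gives Assumption 2. The remaining claims follow from M.3 and M.4.

(b) A smooth function on $\mathcal X$ is a $C^{r'}$ limit of polynomials. Adding Hermite interpolants of the errors, which tend to zero, makes the derivatives of order at most $r'$ exact at finitely many given points. Apply this to $a,u,c$ and the coefficients of $q$, at the $x$-components of $E$. Conditions 1 and 2 are open. Condition 3 is retained by adding the perturbation of $q$ to $q^\circ$ as well. □

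The next lemma shows that no $N$ evaluations can prove that a cell is uncovered.

**Lemma 3** *If $M$ is sufficiently large, the following holds. Let $h$ come from a tuple admissible for a state with $s_i=0$, and let $E'$ have at most $N$ points. Then cell $i$ can be covered, with the rest of the state unchanged, so that some tuple admissible for the new state gives an instance $h'$ that equals $h$ outside $\mathcal B_i\times\mathcal Y$ and agrees with $h$ on $E'$.*

*Proof* We may assume $E'=\{(x^\nu,y^\nu)\mid\nu=1,\dots,N\}$. By (6), some $\{\ell_{ij}\le2\tau\}$ contains no point of $E'$. Define $s'$ by changing $s_i$ to this $j$, and put

$$
u':=u+u_{s'}-u_s,\qquad c':=c+c_{s'}-c_s.
$$

Then $(a,u',c')$ satisfies condition 1 for $s'$. Its factor $\ell'$ exceeds $\tau$ at the points of $E'$ over $\mathcal B_i$. Over all of $\mathcal B_i$ we have $\ell>1-\tau$ and $q=q^\circ\ge1/2$.

Fix a smooth $p:\mathbb R\to(0,\infty)$ with $p(t)=t$ for $t\ge\tau$. On $\mathcal B_i\times\mathcal Y$, define

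$$
F:=\sqrt{q\ell/p(\ell')},\qquad\omega(y):=\prod_{\nu=1}^N(y-y^\nu)^{r+1}.
$$

Let $I(x,\cdot)$ be the Hermite interpolant of $F(x,\cdot)$ at the zeros of $\omega$, counted with multiplicity. Put $\hat q:=I^2+\omega^2$. This has degree at most $D$ in $y$. It is positive, because $I=F>0$ wherever $\omega=0$. Moreover, $\hat q-F^2$ is $\omega$ times a smooth function.

Fix a smooth $\tilde\chi_i:\mathcal X\to[0,1]$ supported in the interior of $\mathcal B_i$ and equal to one on the support of $\chi_i$. Put $q':=q+\tilde\chi_i(\hat q-q)$. This is positive and satisfies condition 3 for $s'$.

Since $\ell'=\ell$ wherever $\tilde\chi_i\ne1$, the resulting instance satisfies

$$
h'-h=(y-a)\,\tilde\chi_i\,(\hat q\ell'-q\ell).
$$

Near a point of $E'$ over $\mathcal B_i$ we have $q\ell=F^2\ell'$. There the difference is a smooth multiple of $\omega$, so $h'$ agrees with $h$ at that point.

It remains to bound $\|q'\|$. On the cell, $F$ is formed from $q^\circ$ and from triples satisfying condition 1, and it is bounded away from zero. Hence the derivatives $\partial_x^\alpha\partial_y^kF$ with $|\alpha|\le r'$ and $k\le N(r+1)$ have a bound independent of the tuple and of $M$. Divided differences are bounded by the corresponding derivatives, whatever the nodes. Newton's interpolation formula therefore bounds the coefficients of $I$, and hence those of $q'$, in $C^{r'}(\mathcal B_i)$. This bound is independent of $E'$ and $M$, and we choose $M$ larger. Outside the cell, $q'=q$. □

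### 3.3 Polynomial equations with three solutions

**Theorem 1** *Let $n,N\ge1$, $r\ge0$ and $0<\varepsilon\le\min\{1/4,L/96\}$. Let $\mathcal C$ consist of the instances of (TEST) that satisfy Assumptions 1 and 2 with constant $L$ and have the following properties:*

- *$h$ is a polynomial of degree at most $2N(r+1)+3$ in $y$, with $C^r$ norm at most one;*
- *$|\mathcal S(x)|\le3$ for all $x$;*
- *for $x$ outside a proper algebraic set, $\partial_yh\ne0$ at all solutions.*

*Every deterministic algorithm of size $(N,r)$ that solves all instances in $\mathcal C$ has worst-case cost at least $(L/(96\varepsilon))^n$.*

*Proof* Fix $M$ as in Lemma 3. The functions (2) from admissible tuples are uniformly bounded in $C^r$. Multiply all of them by one positive constant so that the bound is one.

A tuple of polynomials then gives a member of $\mathcal C$. Indeed, Lemma 2(a) applies, and a multiple root requires $u^2(c^2-u)=0$. This polynomial is nonzero because $u$ is negative somewhere.

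Let $\mathcal H$ consist of the instances from admissible tuples with all cells covered. Lemma 2 gives H.1 and H.2.

For H.3, let no point of $E$ lie over $\mathcal B_i$. Uncover this cell: change $s_i$ to zero, add the resulting changes of $u_s,c_s$ to $u,c$, and replace $q$ by $q^\circ$ on the cell. The new tuple is smooth and admissible, and $h$ is unchanged outside the cell. By Lemma 2, there is a feasible polynomial instance $h^*\in\mathcal C$ for the new state that agrees with $h$ on $E$.

Given $E'$, Lemma 3 applied to $h^*$ yields a member of $\mathcal H$ that agrees with $h^*$ on $E\cup E'$. The claim follows from Lemma 1 and (4). □

**Remark 1** The degree in $y$ must grow with $N$. If it is less than $N$, the values at $N$ fixed nodes determine $h(x,\cdot)$. Feasibility of $x$ in (TEST) is then a condition on these values, and one subproblem suffices. For $r=0$, the degree in Theorem 1 is thus optimal up to an asymptotic factor of two. We do not bound the degree in $x$.

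### 3.4 Smooth equations with two solutions

For smooth data, a single hidden solution suffices. The bound then also holds for randomized algorithms and for a solver that follows a fixed rule.

Call a solver *ranked* if it returns the first feasible tuple in an ordering that depends on the subproblem but not on the instance. Such solvers exist: order by $\lfloor\Phi/\text{tolerance}\rfloor$ and break ties by a fixed well-ordering.

**Theorem 2** *Let $n,N,r,L,\varepsilon$ be as in Theorem 1, and fix a ranked solver. Consider the smooth instances of (TEST) that satisfy Assumptions 1 and 2 with constant $L$ and have $|\mathcal S(x)|\le2$. If a randomized algorithm of size $(N,r)$ always has cost at most $K$ and is correct with probability at least $2/3$ on each of them, then $K\ge\frac14(L/(96\varepsilon))^n$.*

*Proof* Let $\psi\ge0$ be smooth, with zero set $[0,\infty)$ and $\psi(-1)=1$. Put

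$$
m_s:=(y-a^\circ-c_su_s)^2+\psi(u_s).
$$

Over a cell with $s_i=j\ge1$, its zero set is $\mathcal W_{ij}$. Outside the covered cells, $m_s\ge1$. Choose $\tau'\in(0,1)$ so that, for each $i$, the sets $\mathcal Z_{ij}:=\{m_s\le\tau'\}\cap(\mathcal B_i\times\mathcal Y)$, where $s_i=j\ge1$, are disjoint.

Let $\kappa$ be smooth, zero at $0$, positive on $(0,\infty)$, and one on $[\tau',\infty)$. Define $h_s:=(y-a^\circ)\kappa(m_s)$. Its solutions $a^\circ$ and $a^\circ+c_s(u_s)_+$ are $L$-Lipschitz and lie in $(-1,1)$.

By averaging [11], it suffices to treat a deterministic algorithm on random instances. Choose $s\in\{1,\dots,12N\}^Q$ and $i\in\{1,\dots,Q\}$ uniformly and independently. Let $s^*$ result from uncovering cell $i$. By M.3 and M.4, no output is correct for both $h_s$ and $h_{s^*}$. These functions coincide outside the closed set $\mathcal Z_{is_i}$. Consider two events.

1. The run on $h_s$ returns a point over $\mathcal B_i$. This run is independent of $i$, so the probability is at most $K/Q$.
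2. In the run on $h_{s^*}$, the first answer containing a point over $\mathcal B_i$ contains a point of $\mathcal Z_{is_i}$. Given $s^*$, the entry $s_i$ is uniform, so the probability is at most $N/(12N)$.

Suppose neither event occurs and the runs coincide up to some subproblem. A tuple returned there in either run avoids $\mathcal Z_{is_i}$, so it is feasible in the other run too. A ranked solver therefore gives the same answer in both. By induction, the outputs coincide.

The two success probabilities thus sum to at most $1+K/Q+1/12$. After averaging over the algorithm's random choices, this sum must be at least $4/3$. Hence $K\ge Q/4$. □

## 4 Specializations to finite solution sets

We return to general $f,g$ and to any number of lower-level variables and equations.

### 4.1 Polynomial equations with two solutions

The hidden solutions in Theorem 1 come in pairs. For polynomials this is unavoidable.

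**Lemma 4** *Let $h$ be polynomial, let Assumption 1 hold, and let $\mathcal S$ be lower semi-continuous with $|\mathcal S(x)|\in\{d-1,d\}$ for all $x$. Then $\{x\mid|\mathcal S(x)|=d\}$ is empty or dense in $\mathcal X$.*

The proof is in Appendix A.1.

**Theorem 3** *Under the assumptions of Lemma 4 with known $d\ge2$, two subproblems of size $(d,0)$ and cost one solve (GSIP), for every $\varepsilon>0$. In particular, this applies to polynomial equations with at most two solutions under Assumptions 1 and 2.*

*Proof* First ask whether some $\mathcal S(x)$ contains $d$ distinct points. Put $k:=d$ if so and $k:=d-1$ otherwise. Then $k$ is the largest number of solutions, and by Lemma 4 it is attained on a dense set. Solve to tolerance $\varepsilon$

$$
\min_{x,w^1,\dots,w^k}f(x)\quad\text{s.t.}\quad w^i\in\mathcal S(x),\quad g(x,w^i)\le\varepsilon,\quad w^i\ne w^j\quad(i\ne j).\tag{7}
$$

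At a feasible point of (7), the $w^i$ exhaust $\mathcal S(x)$, so the constraint violation is at most $\varepsilon$.

Conversely, let $x^*$ be feasible for (GSIP). The graph of $\mathcal S$ is compact, so the violation is at most $\varepsilon$ near $x^*$. By density, (7) has feasible points with $x$ arbitrarily close to $x^*$. Its infimum is therefore at most $f^*$, and it is infeasible only if (GSIP) is. □

The constraints $w^i\ne w^j$ are not closed, so Theorem 3 makes no claim about numerical conditioning. Theorem 1 allows the same constraints, so the threshold between two and three solutions holds within one model.

### 4.2 Obtaining the Lipschitz constant

Let $L^*\in[0,\infty]$ be the least constant in Assumption 2. Its definition is a max–min problem. A bound on the number of solutions removes the inner minimization.

**Theorem 4** *Let Assumption 1 hold, and let $\mathcal S$ be lower semi-continuous with $|\mathcal S(x)|\le d$ for all $x$. For $\lambda>0$, the system*

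$$
\begin{aligned}
&x,x^0,\dots,x^d\in\mathcal X,\qquad y^i\in\mathcal S(x^i)\quad(i=0,\dots,d),\\
&\|y^i-y^j\|>\lambda\big(\|x^i-x\|+\|x^j-x\|\big)\quad(i\ne j)
\end{aligned}\tag{8}
$$

*is feasible if and only if $\lambda<L^*$.*

*Proof* Let $\lambda\ge L^*$. Each $y^i$ lies within $\lambda\|x^i-x\|$ of a point of $\mathcal S(x)$. Two of these $d+1$ points coincide, and the triangle inequality contradicts (8).

Now let $\lambda<\mu<L^*$. There are a segment $x(t)$, $0\le t\le T$, parametrized by arc length, and $y'\in\mathcal S(x(0))$ such that $\phi(t):=\operatorname{dist}(y',\mathcal S(x(t)))$ satisfies $\phi(T)>\mu T$. The function $\phi$ is continuous, since $\mathcal S$ is lower semi-continuous and has compact graph.

Let $t_0<T$ be the last zero of $\phi(t)-\mu t$. Put $x=x^0:=x(t_0)$, and let $y^0\in\mathcal S(x^0)$ be nearest to $y'$. For $t>t_0$,

$$
\delta(t):=\operatorname{dist}(y^0,\mathcal S(x(t)))\ge\phi(t)-\phi(t_0)>\mu(t-t_0).\tag{9}
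$$

Lower semi-continuity gives $\delta(t)\to0$ as $t\downarrow t_0$. Choose $t_1>\dots>t_d>t_0$ such that $\delta_i:=\delta(t_i)$ satisfies $\delta_{i+1}\le\frac{\mu-\lambda}{\mu+\lambda}\delta_i$. Put $x^i:=x(t_i)$, and let $y^i\in\mathcal S(x^i)$ be nearest to $y^0$.

The inequalities in (8) that involve $y^0$ follow from (9). For $1\le i<j$,

$$
\|y^i-y^j\|\ge\delta_i-\delta_j\ge\frac\lambda\mu(\delta_i+\delta_j)>\lambda\big(\|x^i-x\|+\|x^j-x\|\big).\qquad\square
$$

Thus $L^*$ is the supremum of the feasible $\lambda$ in (8), or zero if there are none. No derivative or rank condition is involved.

**Corollary 1** *Under the assumptions of Proposition 1, let $|\mathcal S(x)|\le d$ with $d$ known. An algorithm of size $(d+1,0)$ that is not given $L$ solves (GSIP) at cost at most $2(18L/\varepsilon)^n+2+(d+1)(2+\log_2L)$.*

*Proof* Test (8) for $\lambda=1,2,4,\dots$ until it is infeasible. Each test costs at most $d+1$, and the final value satisfies $L^*\le\lambda\le2L$. Then proceed as in Proposition 1 with constant $\lambda$. To keep the size at $d+1$, replace each cut by its consequence $\|x-x^k\|>\varepsilon/(2+2\lambda)$ from (1). This is still a relaxation, and the packing bound is unchanged. □

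The number $d+1$ is close to necessary.

**Theorem 5** *Let $n,N,r,L,\varepsilon$ be as in Theorem 1, and let $d\ge N+2$. Suppose a deterministic algorithm of size $(N,r)$ solves every smooth instance of (TEST) that has at most $d$ solutions and satisfies Assumptions 1 and 2 with some finite constant. Then on one such instance with $L^*\le L$, it has a run of cost at least*

$$
\Big(\frac{(d-N-1)L}{96\varepsilon}\Big)^n .
$$

The proof is in Appendix A.2. In contrast to Theorem 1, no bound on the derivatives of $h$ is given to the algorithm here. For this class, reaching cost $(CL/\varepsilon)^n$ without knowing $L$ requires $N\ge d-96C-1$. If $d$ is unrestricted, no algorithm of fixed size has a cost bound in terms of $n$, $L$ and $\varepsilon$ alone.

## 5 Conclusion

Under solution stability with a known constant, the Lipschitz-based algorithm of [1] has optimal worst-case cost in our model, up to a factor $C^n$ with an absolute constant $C$. This remains true for one polynomial equation with at most three solutions. Other existence tests, cuts from lower-level optimality conditions, and couplings between discretization points cannot lower the exponent, as long as they access $h$ through subproblems of bounded size.

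Two improvements are possible. Polynomial equations with at most two solutions need no iteration. For finite solution sets, the constant that [1] takes as input can be computed from (8).

The lower bounds do not apply to methods that inspect a formula for $h$, such as symbolic elimination or interval extensions. They also leave room for better bounds under full rank. We leave open whether the polynomial bound of Theorem 1 extends to randomized algorithms.

## A Appendix

### A.1 Proof of Lemma 4

We use the classical fact that a real algebraic curve has an even number of half-branches at each of its points [12, Section 9.5].

By lower semi-continuity, $\mathcal U:=\{x\mid|\mathcal S(x)|=d\}$ is relatively open. Suppose it is neither empty nor dense. Then there is a segment $x(t)$, $0\le t\le1$, with $d$ solutions for all $t$ near $0$ and $d-1$ solutions for all $t$ near $1$.

The set $\Gamma:=\{(t,y)\mid 0\le t\le1,\ y\in\mathcal S(x(t))\}$ is compact, semialgebraic and one-dimensional. Its Zariski closure is a real algebraic curve on which $h(x(t),y)$ vanishes. All solutions lie in the interior of $\mathcal Y$, so this curve coincides with $\Gamma$ near each point of $\Gamma$ with $0<t<1$.

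Fix $t_0\in(0,1)$. Since the fibers are finite, $t$ is strictly monotone on each sufficiently short half-branch at a point over $t_0$. By compactness, for small $\delta>0$ these half-branches contain all points of $\Gamma$ over $t_0\pm\delta$. Hence

$$
|\mathcal S(x(t_0-\delta))|+|\mathcal S(x(t_0+\delta))|
$$

equals their total number, which is even.

The function $t\mapsto|\mathcal S(x(t))|$ is semialgebraic, so it is constant between finitely many breakpoints. We have shown that adjacent intervals have the same parity. This contradicts the values $d$ and $d-1$ near the two ends. □

### A.2 Proof of Theorem 5

Put $k:=d-N\ge2$, and let $t_1<\dots<t_k$ be equally spaced from $-\varepsilon$ to $2\varepsilon$. Choose cells as in Section 3.2, now with $\rho:=12\varepsilon/((k-1)L)$. Their number $Q$ is at least the claimed bound, and the spacing of the $t_j$ is $L\rho/4$.

Call a smooth function *flat* if it is nonnegative and all its derivatives vanish on its zero set. Every closed set is the zero set of a flat function. Let $\mathcal H$ consist of the flat $h$ such that:

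- Assumptions 1 and 2 hold with constant $L$;
- $|\mathcal S(x)|\le d$ and $\max\mathcal S(x)>\varepsilon$ everywhere;
- $\mathcal S(x)=\{t_1,\dots,t_k\}$ whenever $\|x-x_i\|\ge3\rho/2$ for all $i$.

This is a nonempty subfamily of the class $\mathcal C$ in the theorem, so H.1 and H.2 hold. We verify H.3.

Let $h\in\mathcal H$, and let no point of $E$ lie over $\mathcal B_i$. Let $\chi:\mathcal X\to[0,1]$ be smooth, supported in the interior of $\mathcal B_i$, and equal to one for $\|x-x_i\|\le3\rho/2$. Take a flat function $b$ whose zero set consists of the graphs

$$
y=t_j-(t_j+\varepsilon)\,\beta\big((x-x_i)/\rho\big),\qquad j=1,\dots,k.
$$

Then $h^*:=(1-\chi)h+\chi b$ is flat, belongs to $\mathcal C$, and agrees with $h$ on $E$. It is feasible because $\mathcal S(x_i)=\{-\varepsilon\}$.

Let $E'$ have at most $N$ points. Let $\zeta:\mathcal X\to[0,1]$ be $(2/\rho)$-Lipschitz, equal to one for $\|x-x_i\|\le\rho$ and to zero for $\|x-x_i\|\ge3\rho/2$. For $\delta>0$, take the $k$ graphs

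$$
y=t_j+\delta(\rho-\|x-x_i\|)_+ .
$$

For each zero $(x^\nu,y^\nu)\in E'$ of $h^*$ with $\|x^\nu-x_i\|<\rho$, choose $t_j$ nearest to $y^\nu$ and add the graph

$$
y=t_j+\zeta(x)\big(y^\nu-t_j+\delta\|x-x^\nu\|\big).
$$

There are at most $d$ graphs. Since $|y^\nu-t_j|\le L\rho/8$, their Lipschitz constants are at most $L/4+9\delta$. They contain every zero of $h^*$ in $E'$ over the cell.

At a given $x$ in the cell, the height of each graph is either strictly increasing in $\delta$ or equal to a zero of $h^*(x,\cdot)$. So for all but finitely many $\delta$, the graphs avoid the points of $E'$ over the cell at which $h^*>0$. Fix such a $\delta$, small enough that all graphs are $L$-Lipschitz and lie in $\mathcal X\times(-1,1)$.

Let $b'$ be flat with these graphs as its zero set, and put

$$
h':=e^{v}\big((1-\chi)h^*+\chi b'\big).
$$

Choose the smooth function $v$, supported over the interior of the cell, so that $h'=h^*$ near each point of $E'$ at which $h^*>0$. At the remaining points of $E'$, all derivatives of both functions vanish.

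The solution set of $h'$ consists of the chosen graphs over the cell and equals that of $h$ for $\|x-x_i\|\ge3\rho/2$. Hence $h'\in\mathcal H$, and it agrees with $h^*$ on $E\cup E'$. Lemma 1 completes the proof. □
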